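# An explicit exchange algorithm with randomly relaxed constraints for convex semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract** An explicit exchange algorithm for a semi-infinite programming problem (SIP) adds a violated constraint to a finite subproblem and then deletes the inactive ones. Hayashi and Wu proved finite termination over one second-order cone (SOC), assuming uniform nondegeneracy of the iterates, and anticipated an extension to several SOCs. We show that, without such a hypothesis, the algorithm can run forever over every product of SOCs of rank at least three. Our main result is that one change removes the difficulty: each entering constraint is relaxed by a random fraction of its violation. Consider any feasible convex SIP with a bounded level set, and solve the subproblems exactly, breaking ties by least norm. The modified algorithm then reaches any tolerance $\gamma>0$ almost surely, under every deletion rule that preserves the current solution. No strict convexity, constraint qualification or regularization is needed. If each entering constraint attains a fixed fraction of the largest violation, then the expected number of iterations is polylogarithmic in $1/\gamma$ for a fixed number $n$ of variables. The exponent we obtain is very large, and we prove that it cannot be less than $n$.

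## 1 Introduction

A convex semi-infinite programming problem (SIP) [10] has the form

$$
\begin{aligned}
&\text{Minimize}\quad f(x)\\
&\text{subject to}\quad x\in X,\quad g(x,t)\le 0\ \ (\forall t\in T).
\end{aligned}\tag{1.1}
$$

Here $X\subseteq\Re^n$ is closed and convex, $f:X\to\Re$ is continuous and convex, $T$ is a nonempty compact metric space, and $g:\Re^n\times T\to\Re$ is continuous and convex in $x$. We write $v^*$ for the optimal value and $G(x):=\max_{t\in T}g(x,t)$ for the largest violation.

The cutting plane method [3, 11] solves a relaxation of (1.1) with finitely many constraints, adds a violated one, and repeats. Its subproblems keep growing, so it has long been asked which constraints may be deleted. Topkis [17] showed that inactive constraints can be dropped when the objective has enough curvature. The schemes in [6, 7] apply more widely, but they make deletion depend on additional tests. Carasso and Laurent [4] handled degeneracy by a special exchange rule. Lai and Wu [12] proposed the explicit algorithm for linear SIPs, which retains only active constraints, and convex versions were studied in [9, 19].

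Hayashi and Wu [8] extended the explicit algorithm to the problem

$$
\begin{aligned}
&\text{Minimize}\quad c^\top x\\
&\text{subject to}\quad x\in\mathcal K,\quad a(t)^\top x-b(t)\ge0\ \ (\forall t\in T),
\end{aligned}\tag{1.2}
$$

where $\mathcal K$ is the second-order cone (SOC) $\mathcal K^n=\{(x_1,\tilde x)\mid x_1\ge\|\tilde x\|\}$. Any constraint violated by more than a tolerance $\gamma$ may enter. Their termination theorem requires certain multipliers and spectral values to stay uniformly away from zero during the run, which is a condition on the iterates rather than the data. They singled out products $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ as the case needed in applications.

Much of the later work relies on curvature of the objective. Okuno, Hayashi and Fukushima [14] treat conic SIPs with a strictly convex objective, and regularize the others. Zhou, Gupta and Udell [20] prove linear convergence with $n+1$ cuts for a smooth strongly convex function plus a Lovász extension. Oustry and Cerulli [15] allow very general deletion rules and obtain the rate $O(1/k)$ for a strongly convex objective, linear constraints and a Slater point. Bigi and Tomassini [2] combine deletion with proximal subproblems.

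The purpose of this paper is to make deletion safe for convex problems in general, while leaving the objective unchanged. When an index $t$ enters at the point $x^k$, we add the constraint

$$
g(x,t)\le\theta\,g(x^k,t),\qquad \theta\ \text{uniformly distributed on }[1/4,1/2],
$$

instead of $g(x,t)\le0$. We assume that (1.1) has a feasible point with a bounded level set, and that the least-norm solution of each subproblem is computed exactly. Our results are the following.

* The modified algorithm terminates almost surely under every deletion rule that preserves the current solution (Theorem 3.1). In particular, subproblems with $n+1$ constraints besides $x\in X$ suffice.
* For fixed $n$, the expected number of iterations is polynomial in $1/\gamma$ under the entering rule of [8]. It is polynomial in $\log(1/\gamma)$ if a fixed fraction of the largest violation is found (Theorem 3.1). The degree of the latter polynomial must be at least $n$ (Theorem 4.2).
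* Without the relaxation, the algorithm can fail on (1.2) for every product of SOCs of rank $r\ge3$. This happens even if most violated constraints enter and up to $r-3$ inactive constraints are retained (Theorem 4.1).

To our knowledge, no such iteration bound was known for an exchange method with arbitrary deletion and a general convex objective. Our bound is asymptotic in nature, since its exponent grows rapidly with $n$. The rate in [15] is free of the dimension, and methods that query a center instead of the subproblem solution, such as [18], have far better complexity.

Perturbation as a remedy for degeneracy goes back to Charnes [5]. Our use of randomness is related to the isolation lemma [13] and to smoothed analysis [16], although here later constraints may depend on all earlier perturbations. The use of Helly's theorem to obtain small bases is standard [1].

Section 2 collects properties of the subproblems and two geometric facts. Section 3 states the algorithm and proves the iteration bound. Section 4 contains the two worst-case examples, and Section 5 lists some remaining questions.

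## 2 Preliminaries

### 2.1 Subproblems and their bases

We need only the following condition on (1.1).

**Assumption A** *There is a feasible point $\bar x$ such that $X_0:=\{x\in X\mid f(x)\le f(\bar x)\}$ is bounded.*

A feasible problem (1.2) satisfies it if $c\in\operatorname{int}\mathcal K$. If some initial constraints are needed for boundedness, we include them in $X$.

The convex functions $g(\cdot,t)$ are uniformly bounded near the compact set $X_0$, so they have a common Lipschitz constant $M>0$ on $X_0$. Fix $D>0$ with $D\ge M\operatorname{diam}X_0$. Since $G(\bar x)\le0$, we have $G\le D$ on $X_0$.

Write $y\prec x$ if $f(y)<f(x)$, or if $f(y)=f(x)$ and $\|y\|<\|x\|$. This relation is transitive, and the set

$$Y(x):=\{y\in X\mid y\prec x\}$$

is convex. Indeed, a proper convex combination of $y,y'\in Y(x)$ has value at most $f(x)$. Equality forces $f(y)=f(y')=f(x)$, and then the combination has norm less than $\|x\|$.

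Let $h_j$, $j\in E$, be finitely many convex functions on $\Re^n$ that are nonpositive on the feasible set of (1.1). The subproblem $\mathrm P(E)$ is

$$\text{Minimize}\ \ f(x)\quad\text{subject to}\quad x\in X,\quad h_j(x)\le0\ \ (j\in E).$$

Under Assumption A, its solution set is a nonempty compact convex subset of $X_0$. We denote its least-norm solution by $x(E)$. Thus $f(x(E))\le v^*$, and $x(E)\prec y$ for every other feasible point $y$ of $\mathrm P(E)$.

**Proposition 2.1** *Suppose that Assumption A holds.*

(a) *Deleting constraints with $h_j(x(E))<0$ does not change $x(E)$.*

(b) *There is $B\subseteq E$ with $|B|\le n$ and $x(B)=x(E)$.*

**Proof.** Put $x:=x(E)$. If $y\in Y(x)$ satisfied the remaining constraints in (a), then $x+\lambda(y-x)$ would belong to $Y(x)$ and be feasible for $\mathrm P(E)$ for small $\lambda>0$. This is impossible.

For (b), the convex sets $Y(x)$ and $\{h_j\le0\}$, $j\in E$, have no common point. By Helly's theorem, the same holds for a subfamily of at most $n+1$ sets. This subfamily includes $Y(x)$, because all the other sets contain $x$. Its other members give $B$. ∎

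We call such a set $B$ a *basis*.

### 2.2 Margins and volumes

The first fact says that a convex system is either feasible with a margin or infeasible with a margin, as long as each new right-hand side avoids one critical value.

**Proposition 2.2** *Let $\varphi$ and $u$ be continuous convex functions on a nonempty compact convex set $C$. Suppose that $u\le V$ on $C$ and that $\min_C\varphi=-\mu$ with $0<\mu\le V$. Put*

$$s^*:=\min\{u(x)\mid x\in C,\ \varphi(x)\le0\}.$$

*If $s\ge0$, $0<\rho\le1$ and $|s-s^*|\ge\rho V$, then*

$$\Big|\min_{x\in C}\max\{\varphi(x),\,u(x)-s\}\Big|\ge\rho\mu/3 .$$

**Proof.** Take $y\in C$ with $\varphi(y)=-\mu$, and put $\lambda:=\rho/3$.

Suppose that $s\ge s^*+\rho V$. Let $w$ attain $s^*$, and put $z:=(1-\lambda)w+\lambda y$. Then $\varphi(z)\le-\lambda\mu$ and

$$u(z)-s\le-(1-\lambda)\rho V+\lambda V\le-\lambda V\le-\lambda\mu .$$

Suppose instead that $s\le s^*-\rho V$. If some $x\in C$ had $\varphi(x)<\lambda\mu$ and $u(x)-s<\lambda\mu$, then $z:=(1-\lambda)x+\lambda y$ would satisfy $\varphi(z)<0$ and $u(z)-s<\lambda\mu+\lambda V<\rho V$. This gives $u(z)<s^*$, a contradiction. ∎

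The second fact limits how often a new point can be separated from its predecessors with a margin.

**Proposition 2.3** *Let $V>0$, $0<\varepsilon\le1$ and $y^0,\dots,y^m\in X_0$. Suppose that for each $i\ge1$ there is a convex $M$-Lipschitz function $\varphi_i$ on $X_0$ with*

$$\varphi_i(y^i)\le0,\qquad \varepsilon V\le\varphi_i\le V\ \text{ on }\operatorname{conv}\{y^0,\dots,y^{i-1}\}.$$

*Then $m\le n(4/\varepsilon)^n\log_2\big(1+2D/(\varepsilon V)\big)$.*

**Proof.** The formula $\min_{y\in X_0}\{\varphi_i(y)+M\|x-y\|\}$ extends $\varphi_i$ to a convex $M$-Lipschitz function on $\Re^n$. Put $\delta:=\varepsilon V/(2M)$, and let $S_i$ be the closed $\delta$-neighborhood of $\operatorname{conv}\{y^0,\dots,y^i\}$. On $S_{i-1}$ we have $\varepsilon V/2\le\varphi_i\le3V/2$.

Put $\lambda:=\varepsilon/4$. The set $(1-\lambda)y^i+\lambda S_{i-1}$ lies in $S_i$. By convexity, $\varphi_i\le3\varepsilon V/8$ on this set, so it is disjoint from $S_{i-1}$. Hence

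$$\operatorname{vol}S_i\ge(1+\lambda^n)\operatorname{vol}S_{i-1}\ge2^{\lambda^n}\operatorname{vol}S_{i-1}.$$

The assertion follows because $S_0$ is a ball of radius $\delta$ and $S_m$ lies in a ball of radius $\delta+D/M$. ∎

## 3 Explicit exchange algorithm with random relaxation

In this section we state the algorithm, bound its number of iterations, and estimate the accuracy of its output. Each constraint is labeled by the iteration at which it enters.

**Algorithm 3.1**

> **Step 0** Choose $\gamma>0$ and $\kappa\in(0,1]$. Set $E^0:=\emptyset$, $x^0:=x(E^0)$ and $k:=0$.
>
> **Step 1** If $G(x^k)\le\gamma$, stop. Otherwise find $t_k\in T$ with
> $$\eta_k:=g(x^k,t_k)\ge\kappa\,G(x^k).\tag{3.1}$$
> Draw $\theta_k$ uniformly from $[1/4,1/2]$, and set
> $$s_k:=\theta_k\eta_k,\qquad h_k:=g(\cdot,t_k)-s_k,\qquad \overline E^{k+1}:=E^k\cup\{k\}.$$
>
> **Step 2** Compute $x^{k+1}:=x(\overline E^{k+1})$.
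>
> **Step 3** Choose any $E^{k+1}\subseteq\overline E^{k+1}$ with $x(E^{k+1})=x^{k+1}$. Increase $k$ by one and go to Step 1.

The choices in Steps 1 and 3 may depend measurably on the whole past. Formally, let $\mathcal F_k$ describe everything that precedes the drawing of $\theta_k$, including $t_k$. We require only that $\theta_k$ be independent of $\mathcal F_k$. Let $\tau\le\infty$ be the index at which the algorithm stops. We assume $\gamma<D$, since otherwise $\tau=0$.

The rule of [8], which accepts any $t_k$ with $g(x^k,t_k)>\gamma$, satisfies (3.1) with $\kappa=\gamma/D$. It can be used without knowing $D$. For (1.2), every subproblem is still a linear SOC program.

Infinitely many SOC constraints $A(t)x-b(t)\in\mathcal K^l$, as in [14], are also covered. One takes $g$ to be the negative of the smaller spectral value of $A(t)x-b(t)$. The relaxation then adds $s_k$ to the first component of this vector.

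By Proposition 2.1, Step 3 may delete any inactive constraints, and it can always achieve $|E^{k+1}|\le n$. When $g$ is affine in $x$, deleting all inactive constraints already gives this bound. To see this, suppose that a nontrivial combination $\sum_{j\in E^k}\lambda_jh_j$ is constant. The constant is zero, by evaluation at $x^k$. Let $j$ be the largest label with $\lambda_j\ne0$. All earlier members of $E^k$ vanish at $x^j$, whereas $h_j(x^j)>0$, which is a contradiction. Thus the retained gradients are linearly independent.

For the analysis, fix a basis $B^k\subseteq E^k$ for each $k$, and put

$$\Lambda:=\lceil\log_2(D/\gamma)\rceil,\qquad R:=4/\kappa,\qquad V_q:=\gamma R^q .$$

The *class* of an iteration $k<\tau$ is the integer $p(k)\in\{1,\dots,\Lambda\}$ with $V_{p(k)-1}<G(x^k)\le V_{p(k)}$. By (3.1),

$$s_k\ge\eta_k/4>V_{p(k)-2}.\tag{3.2}$$

**Lemma 3.1** *Suppose that Assumption A holds, and let $k<\tau$.*

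(a) *If $i\in B^k$ and $i<j\le k$, then $h_i(x^j)\le0$.*

(b) *For each $x\in\operatorname{conv}\{x^0,\dots,x^{k-1}\}$ there is $i\in B^k$ with $h_i(x)>0$.*

(c) *For each $j<k$ there is $i\in B^k$ with $j\le i<k$ and $p(i)\le p(j)+1$.*

**Proof.** A deleted label never returns. Hence $i\in E^j$ in (a), which proves that assertion.

The point $x^{j+1}$ is feasible for $\mathrm P(E^j)$, and it differs from $x^j$ because $h_j(x^j)>0$. Thus $x^0\prec x^1\prec\cdots$. The convex hull in (b) therefore lies in $Y(x^k)$, which contains no feasible point of $\mathrm P(B^k)$.

For (c), use (b) to find $i\in B^k$ with $h_i(x^j)>0$. By (a), $i\ge j$. By (3.2),

$$V_{p(i)-2}<s_i<g(x^j,t_i)\le V_{p(j)},$$

and so $p(i)\le p(j)+1$. ∎

We next isolate the role of randomness. In the rest of this section, intervals of iterations consist of integers, and their length is their cardinality. For $0\le a\le b$ and a class $q$, put

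$$C(a,b,q):=\operatorname{conv}\{x^j\mid a\le j<\min\{b,\tau\},\ p(j)=q\}.$$

By convexity, $G\le V_q$ on this set. When it is nonempty, define

$$\varphi_J(x):=\max\big(\{-V_q\}\cup\{h_j(x)\mid j\in J\}\big),\qquad \psi(J):=\min_{x\in C(a,b,q)}\varphi_J(x)$$

for finite sets $J$ of labels. We call the interval $[b,b+L)$ *$a$-safe* if

$$|\psi(J)|\ge4L^{-n(n+1)}\,V_q\tag{3.3}$$

holds for every $q$ with $C(a,b,q)\neq\emptyset$ and every set $J\subseteq[b,b+L)\cap[0,\tau)$ of at most $n$ labels, all of class at least $q$. This event belongs to $\mathcal F_{b+L}$.

**Lemma 3.2** *Suppose that Assumption A holds and $L\ge768\,n\Lambda/\kappa^2$. Then, conditionally on $\mathcal F_b$, the interval $[b,b+L)$ is $a$-safe with probability at least $1/2$.*

**Proof.** Put $\rho:=12L^{-n-1}\le1$. Fix a class $q$, a label $k\in[b,b+L)$ and a set $J'\subseteq[b,k)$ with $|J'|<n$. Consider the $\mathcal F_k$-measurable event that $k<\tau$, $p(k)\ge q$, $C(a,b,q)\ne\emptyset$ and $\psi(J')<0$. On this event, let $s^*$ be the critical value of Proposition 2.2 for

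$$C=C(a,b,q),\qquad\varphi=\varphi_{J'},\qquad u=g(\cdot,t_k),\qquad V=V_q.$$

The number $s^*$ is determined before $\theta_k$ is drawn. By (3.2), $s_k$ is conditionally uniform on a real interval of length $\eta_k/4>V_q/R^2$. Hence the exceptional event $|s_k-s^*|<\rho V_q$ has conditional probability at most $2\rho R^2$.

There are at most $\Lambda L^n$ triples $(q,k,J')$. The conditional probability that some exceptional event occurs is therefore at most

$$2\rho R^2\Lambda L^n=\frac{384\Lambda}{\kappa^2L}\le\frac12 .$$

Suppose that none occurs, and let $q$ and $J$ be as in (3.3). Start from $\psi(\emptyset)=-V_q$, and insert the labels of $J$ in increasing order. While $\psi$ is negative, Proposition 2.2 shows that an insertion multiplies $|\psi|$ by at least $\rho/3$. Once $\psi$ is positive, insertions cannot decrease it. Consequently $|\psi(J)|\ge(\rho/3)^nV_q$, which implies (3.3). ∎

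We can now prove the main theorem. The idea is that a very long run would force more than $n$ constraints into a single basis.

**Theorem 3.1** *Suppose that Assumption A holds, and put $\alpha:=(n+1)^{3(n+2)(2n+1)}$. For all admissible choices in Steps 1 and 3 and every integer $H\ge768\,n\Lambda/\kappa^2$,*

$$\Pr(\tau\ge H^{\alpha})\le H^{3\alpha}\,2^{-H}.\tag{3.4}$$

*In particular, Algorithm 3.1 terminates almost surely, and*

$$\mathbb E\,\tau\le C_n\Big(\kappa^{-2}\big\lceil\log_2(D/\gamma)\big\rceil\Big)^{\alpha},\tag{3.5}$$

*where $C_n$ depends only on $n$.*

**Proof.** Put $I:=(n+2)(2n+1)$, $L_0:=H$, $L_{i+1}:=L_i^{(n+1)^3}$ and $N:=L_I=H^\alpha$. Let $\Omega$ be the following event: for all $i<I$ and all $0\le a\le b<N$, at least one of the $L_i$ consecutive intervals of length $L_i$ that begin at $b$ is $a$-safe.

For fixed $(i,a,b)$, Lemma 3.2 and successive conditioning bound the probability of failure by $2^{-L_i}\le2^{-H}$. Hence $\Omega$ fails with probability at most $IN^22^{-H}\le H^{3\alpha}2^{-H}$.

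To prove (3.4), we assume that $\Omega$ occurs and $\tau\ge N$, and derive a contradiction. Part 1 treats one class, and Part 2 combines the classes.

(Part 1) We prove the following statement for $0\le i\le I-n-1$.

> $(*)$ If $W\subseteq[0,N)$ is an interval of length $L_{i+n+1}$ on which $p\ge q$, then $W$ has a subinterval of length $L_i$ on which $p>q$.

Suppose not, so that every subinterval of $W$ of length $L_i$ contains an iteration of class $q$. We show by induction on $\ell=0,\dots,n+1$ that every subinterval $U\subseteq W$ of length $L_{i+\ell}$ contains an iteration $k$ with

$$p(k)=q,\qquad|B^k\cap U|\ge\ell.\tag{3.6}$$

The case $\ell=0$ is our supposition, and the case $\ell=n+1$ contradicts $|B^k|\le n$.

Assume the claim for some $\ell\le n$, and suppose that it fails for $\ell+1$ on $U=[a,a+L_{i+\ell+1})$. Put

$$L:=L_{i+\ell},\qquad\varepsilon:=4L^{-n(n+1)},\qquad Q:=L^{n(n+1)^2+1}.$$

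Divide $U$ into blocks of length $L$. There are $L^{(n+1)^3-1}\ge QL$ blocks, so on $\Omega$ at least $Q$ of them are $a$-safe. Denote $Q$ such blocks, from left to right, by $U_\nu=[b_\nu,b_\nu+L)$, $\nu=1,\dots,Q$.

By induction, each $U_\nu$ contains an iteration $k_\nu$ of class $q$ for which $J_\nu:=B^{k_\nu}\cap U_\nu$ has at least $\ell$ elements. Since the claim fails on $U$, we have $B^{k_\nu}\cap U=J_\nu$. Every other member of $B^{k_\nu}$ therefore entered before iteration $a$.

Let $\nu\ge2$. The set $C_\nu:=C(a,b_\nu,q)$ contains $x^{k_1},\dots,x^{k_{\nu-1}}$. By Lemma 3.1(a) and convexity, the constraints in $B^{k_\nu}\setminus J_\nu$ hold throughout $C_\nu$. By Lemma 3.1(b), each point of $C_\nu$ must then violate a constraint in $J_\nu$. Thus $\varphi_{J_\nu}>0$ on $C_\nu$.

All labels in $J_\nu$ have class at least $q$, and $U_\nu$ is $a$-safe. Hence (3.3) and the bound $G\le V_q$ on $C_\nu$ give

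$$\varepsilon V_q\le\varphi_{J_\nu}\le V_q\quad\text{on }C_\nu .$$

Also $\varphi_{J_\nu}(x^{k_\nu})\le0$, so Proposition 2.3 applies to $x^{k_1},\dots,x^{k_Q}$. Since $D/V_q\le2^\Lambda$, the logarithm in that proposition is at most $\Lambda+\log_2(4/\varepsilon)\le4\Lambda/\varepsilon$. We obtain

$$Q-1\le n\Lambda(4/\varepsilon)^{n+1}=n\Lambda L^{n(n+1)^2}\le Q/768,$$

which is impossible. This completes the induction and proves $(*)$.

(Part 2) We construct intervals $W_0\supseteq W_1\supseteq\dots\supseteq W_{2n+1}$, where $W_\nu$ has length $L_{I-\nu(n+2)}$ and $W_0:=[0,N)$. Given $W_{\nu-1}$, put $i:=I-\nu(n+2)$ and $L:=L_{i+n+1}$.

Start with $j$ at the left end of $W_{\nu-1}$. As long as $[j,j+L)$ contains an iteration of class smaller than $p(j)$, move $j$ to that iteration. There are fewer than $\Lambda$ moves, and $W_{\nu-1}$ has length at least $\Lambda L$. We therefore reach an iteration $j_\nu$ with

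$$[j_\nu,j_\nu+L)\subseteq W_{\nu-1},\qquad p\ge p(j_\nu)\ \text{ on }[j_\nu,j_\nu+L).\tag{3.7}$$

By $(*)$, the interval $[j_\nu,j_\nu+L)$ has a subinterval $W_\nu$ of length $L_i$ on which $p>p(j_\nu)$. It lies to the right of $j_\nu$.

This construction yields $p(j_1)<p(j_2)<\dots<p(j_{2n+1})$. Take any $k\in W_{2n+1}$. For each $\nu$, Lemma 3.1(c) provides $i_\nu\in B^k$ with $j_\nu\le i_\nu<k$ and $p(i_\nu)\le p(j_\nu)+1$. By (3.7), also $p(i_\nu)\ge p(j_\nu)$. Hence the $n+1$ labels $i_1,i_3,\dots,i_{2n+1}$ have different classes, contrary to $|B^k|\le n$. This proves (3.4).

Finally, put $H_0:=\lceil768\,n\Lambda/\kappa^2\rceil$. By (3.4), $\tau$ is almost surely finite and

$$\mathbb E\,\tau\le H_0^\alpha+\sum_{H\ge1}(H+1)^\alpha H^{3\alpha}2^{-H}.$$

The series converges and depends only on $n$, which gives (3.5). ∎

For fixed $\kappa$, the bound (3.5) is polylogarithmic in $D/\gamma$. For the entering rule of [8], where $\kappa=\gamma/D$, it is polynomial. The next theorem relates the output to the solution set $S^*$ of (1.1).

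**Theorem 3.2** *Suppose that Assumption A holds.*

(a) *As $\gamma\to0$, we have $\operatorname{dist}(x^\tau,S^*)\to0$ and $f(x^\tau)\to v^*$, uniformly over all terminating runs.*

(b) *Run Algorithm 3.1 with $\gamma=0$ and a fixed $\kappa$. There is $c_0=c_0(n,\kappa)>0$ such that, almost surely, either the algorithm stops at a point of $S^*$, or*

$$\min_{j\le k}G(x^j)\le D\exp(-c_0k^{1/\alpha})\quad\text{for all large }k.$$

(c) *If some $\hat x\in X$ has $G(\hat x)=-\sigma<0$, then every iterate satisfies*

$$0\le v^*-f(x^k)\le\sigma^{-1}\big(f(\hat x)-f(x^0)\big)\min_{j\le k}\max\{G(x^j),0\}.$$

**Proof.** The output lies in $\{x\in X\mid f(x)\le v^*,\ G(x)\le\gamma\}$. These compact sets decrease to $S^*$ as $\gamma\to0$, which gives (a).

For (b), the run up to the first iterate with $G\le2^{-\Lambda}D$ is a run with that tolerance. Apply (3.4) with $H=\lceil768\,n\Lambda/\kappa^2\rceil$. The resulting probabilities are summable over $\Lambda$. By the Borel–Cantelli lemma, almost surely this iterate occurs before iteration $H^\alpha$ for all large $\Lambda$, and (b) follows.

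For (c), let $j\le k$, $\delta:=\max\{G(x^j),0\}$ and $\lambda:=\delta/(\delta+\sigma)$. The point $(1-\lambda)x^j+\lambda\hat x$ is feasible, so $v^*\le f(x^j)+\lambda(f(\hat x)-f(x^j))$. It remains to use $f(x^0)\le f(x^j)\le f(x^k)\le v^*$. ∎

**Remark** Step 1 may add up to $m$ constraints at once, each satisfying (3.1) and having its own independent $\theta$. One orders these constraints arbitrarily and assigns them the iteration and class of $x^k$. The number of triples in Lemma 3.2 becomes at most $\Lambda(mL)^n$, and the remaining arguments are unchanged. Thus (3.4) holds for $H\ge768\,nm^n\Lambda/\kappa^2$.

## 4 Worst-case examples

### 4.1 Failure without relaxation

Let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, where $\mathcal K^1=\Re_+$. Its rank is $r:=\sum_i\min\{n_i,2\}$. The next theorem applies to $\Re^3_+$ and to every product of two SOCs of dimension at least two. It does not cover a single SOC.

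**Theorem 4.1** *If $r\ge3$, there is a problem (1.2) with the following properties.*

(a) *$T$ is a finite union of intervals, on each of which $a$ and $b$ are polynomials of degree at most two. Moreover, $c\in\operatorname{int}\mathcal K$, Slater's condition holds, and $v^*\ge r/(r-1)$.*

(b) *Run Algorithm 3.1 with $s_k=0$ and $\gamma\le1$, using any deletion rule that keeps the active constraints and at most $r-3$ inactive ones. Then most violated constraints can be chosen in Step 1 so that every subproblem has a unique solution, while $G(x^k)>1$ and $c^\top x^k<1$ for all $k$.*

**Proof.** We use spectral coordinates, as in [8]. In each block with $n_i\ge2$, take the two vectors $(1,\pm1,0,\dots,0)/\sqrt2$. In each block with $n_i=1$, take the number $1$. Padding with zeros gives orthonormal vectors $\hat e_1,\dots,\hat e_r\in\mathcal K$. For $x\in\mathcal K$, all the numbers $\hat e_l^\top x$ are nonnegative. If they vanish for every $l\ne j$, then $x\in\Re_+\hat e_j$.

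Put $c:=\sum_l\hat e_l$ and $T:=\{(i,j,u)\mid 1\le i,j\le r,\ i\ne j,\ u\in[0,1]\}$. With $\beta(u):=1+2u-u^2\in[1,2]$, define

$$a(i,j,u):=2u\,\hat e_i+\Big(\beta(u)+\frac u2\Big)\hat e_j+\Big(\beta(u)+\frac u3\Big)\sum_{l\ne i,j}\hat e_l,\qquad b(i,j,u):=\beta(u),$$

and $g(x,t):=b(t)-a(t)^\top x$. We call $i$ the *type* of the constraint $(i,j,u)$. The point $2c$ is a Slater point. The constraints with $u=0$ read $\sum_{l\ne i}\hat e_l^\top x\ge1$, and summing them over $i$ gives $(r-1)c^\top x\ge r$. This proves (a).

For $u>0$, the coefficient of $\hat e_j$ in $a(i,j,u)$ is strictly the largest. Hence the subproblem with this single constraint has the unique solution

$$(1-\chi(u))\,\hat e_j,\qquad\chi(u):=\frac{u}{2\beta(u)+u}\in(0,u/2).\tag{4.1}$$

At a point $x=(1-v)\hat e_i$ with $0<v<1$, direct calculation gives

$$g(x,(i,j,u))=1+v^2-(u-v)^2,\tag{4.2}$$

$$g(x,(i',j,u))\le v\Big(\beta(u)+\frac u3\Big)-\frac u3\le2v\qquad(i'\ne i).\tag{4.3}$$

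Thus $G(x)=1+v^2$, and the most violated constraints are $(i,j,v)$ with arbitrary $j\ne i$. At $x^0=0$ we have $G=2$, and all constraints $(i,j,1)$ are most violated.

Put $u_0:=1$, $u_{k+1}:=\chi(u_k)$ and $j_0:=1$. We construct a run with $t_k=(j_k,j_{k+1},u_k)$ and $x^{k+1}=(1-u_{k+1})\hat e_{j_{k+1}}$, in which only the newest constraint is active.

Suppose that the run has been constructed up to $x^k$. Then $|E^k|\le r-2$, so we can choose $j_{k+1}$ different from $j_k$ and from all types in $E^k$. The constraint $t_k$ is most violated at $x^k$. For each $l\in E^k$,

$$u_{k+1}\le u_{l+2}<\frac{\chi(u_l)}2<\frac{u_l}{3\beta(u_l)+u_l}.$$

By (4.3), all constraints in $E^k$ hold strictly at $(1-u_{k+1})\hat e_{j_{k+1}}$. By (4.1), this point is the unique solution of the new subproblem. This completes the induction, and (b) follows. ∎

If all inactive constraints are deleted, we may restrict $T$ to $j\equiv i+1\pmod r$. Then every run with most violated constraints fails.

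The example is regular in most of the respects considered in [8]. The primal and dual solutions of the subproblems are unique and bounded, and the positive multiplier $1/(\beta(u_k)+u_k/2)$ is at least $2/5$. Strict complementarity also holds at every iteration. It is not uniform, because $r-2$ positive spectral values of the dual slack tend to zero.

### 4.2 A lower bound with relaxation

Finally, we show that the exponent in (3.5) must grow with the dimension.

**Theorem 4.2** *Let $P\ge n$ be an integer and $\gamma:=4^{-2P-1}$. Let $X:=[0,1]^n$, $T:=\{1,\dots,n\}$ and $g(x,i):=x_i$, so that we may take $D=\sqrt n$. There is a smooth strictly convex $f$ on $X$, depending on $P$, for which Algorithm 3.1 with $\kappa=1$ and deletion of exactly the inactive constraints satisfies*

$$\Pr\Big(\tau\ge\tbinom Pn\Big)\ge\tfrac12 .$$

**Proof.** Put $N:=\binom Pn$ and $A_m:=(4^{-m-1},4^{-m}]$ for $0\le m\le2P$. Let $Z$ be a union of open intervals centered at $4^{-1},\dots,4^{-2P}$, of total length at most $\gamma/(8N)$. Choose a smooth function $\omega$ on $[0,1]$ that equals $2$ on $A_m\setminus Z$ for even $m$ and $-1$ on $A_m\setminus Z$ for odd $m$. With the convention $x_0:=1$, define

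$$f(x):=\sum_{i=1}^n\varepsilon^i\big(x_i-\omega(x_{i-1})\big)^2 .$$

On $X$ we have $d^\top\nabla^2f(x)\,d\ge(1-C\varepsilon)\sum_i\varepsilon^id_i^2$, where $C$ depends only on $\omega$. Also $\partial_if=2\varepsilon^i(x_i-\omega(x_{i-1}))+O(\varepsilon^{i+1})$. For small $\varepsilon>0$, therefore, $f$ is strictly convex, $\partial_if<0$ wherever $\omega(x_{i-1})=2$, and $\partial_if>0$ wherever $\omega(x_{i-1})=-1$.

Each subproblem minimizes $f$ over a box. At its solution, $x_i$ equals its upper bound if $\omega(x_{i-1})=2$. If $\omega(x_{i-1})=-1$, then $x_i=0$ and all added constraints on $x_i$ are deleted.

Each $s_k$ has conditional density at most $4/\gamma$. With probability at least $1/2$, no $s_k$ with $k<\min\{N,\tau\}$ lies in $Z$. Suppose that this happens and that $\tau<N$.

We claim that for all integers $P\ge p_1>\dots>p_i\ge1$, where $0\le i\le n$, some iterate has $x_l\in A_{2p_l}\setminus Z$ for all $l\le i$. If $i<n$, we claim in addition that the subproblem producing this iterate has no added constraint on $x_{i+1}$. For $i=0$, take $x^0$.

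For the inductive step, start at the iterate belonging to $p_1,\dots,p_{i-1}$. The coordinates $x_1,\dots,x_{i-1}$ stay fixed until a constraint on one of them enters. Meanwhile $x_i$ equals its upper bound. It starts at $1$, and each entering constraint on $x_i$ multiplies it by a factor in $[1/4,1/2]$.

As long as $x_i>4^{-2p_i-1}$, this coordinate exceeds both $\gamma$ and all earlier coordinates. The algorithm can then neither stop nor add a constraint on an earlier coordinate. Since $\tau$ is finite and no set $A_m$ can be skipped, some step takes $x_i$ from $A_{2p_i-1}\setminus Z$ to $A_{2p_i}\setminus Z$. If $i<n$, then $x_{i+1}=0$ just before this step, so no constraint on $x_{i+1}$ is retained. The claim follows.

For $i=n$, the claim gives $N$ different iterates with $G>\gamma$. This contradicts $\tau<N$. ∎

## 5 Concluding Remarks

Deleting all inactive constraints can make the explicit exchange algorithm fail over a product of SOCs of rank three or more. With randomly relaxed entering constraints, every deletion rule that preserves the current solution is safe for every convex SIP satisfying Assumption A. For fixed $n$ and $\kappa$, the worst-case expected number of iterations then lies between constant multiples of $\log^n(D/\gamma)$ and $\log^\alpha(D/\gamma)$.

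The gap between these exponents is wide, and we do not know whether $\alpha$ can be replaced by a polynomial in $n$. Our analysis also uses exact subproblem solutions, and it would be useful to determine what accuracy suffices. We have not tested the algorithm numerically.
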